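# Weighted Least Squares under Unknown Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise variances in a linear regression are known, weighted least squares can be far more accurate than ordinary least squares. The classical theory of estimated weights keeps the dimension fixed and the variances comparable, which excludes the cases where weighting gains the most. This paper shows that the accuracy of the known-variance estimator can be attained in polynomial time without either restriction.

For a deterministic design whose variances follow a linear model, we give an estimator that is equivalent to the known-variance estimator whenever the largest leverage is small. The ratio of the variances enters only through its logarithm. With no condition on the design, the estimator is within a constant factor of the known-variance estimator computed after deleting a number of observations nearly linear in the number of parameters.

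For a Gaussian design whose variance is an unknown quadratic form, we determine the minimax rate up to constants for every such form, and attain it once the sample size is a constant multiple of the dimension. This rate was previously known for forms of rank one, up to logarithmic factors.

## 1 Introduction

Weighted least squares is the standard tool for regression on data of uneven quality. To define it, suppose that

$$y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i,\beta\in\mathbb R^d$. Given the predictors, the noise terms are independent and satisfy

$$E\epsilon_i=0,\qquad E\epsilon_i^2=v_i,\qquad E\epsilon_i^4\le\kappa v_i^2, \tag{2}$$

for a known $\kappa\ge3$. Let $X$ be the matrix with rows $x_i^T$. For weights $w\in[0,\infty)^n$, write $G(w)=\sum_i w_ix_ix_i^T$. The weighted least squares estimate is $G(w)^+\sum_i w_ix_iy_i$, where $^+$ denotes the pseudoinverse.

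If $X$ has rank $d$, the weights $w_i=1/v_i$ give the best linear unbiased estimate $\tilde\beta$, with covariance $G(1/v)^{-1}$. We call $\tilde\beta$ the *oracle*.

The oracle gains the most when some variances are much smaller than others. This is also when it is hardest to imitate. A variance below the squared error of a preliminary fit is hidden in that fit's residuals, and an underestimated variance gives a large weight to a noisy observation. The question is whether a polynomial-time estimator can match the oracle when the dimension is large and the variances span many orders of magnitude.

This paper answers the question for two models. In the *linear variance model* the design is deterministic and

$$v_i=\phi_i^T\theta, \tag{3}$$

with $\phi_i\in\mathbb R^k$ known and $\theta$ unknown. Examples are data from $k$ sources, regression with random coefficients, and variances proportional to a nonnegative mean. In the *quadratic variance model* the pairs $(x_i,y_i)$ are i.i.d. and

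$$x_i\sim N(0,I_d),\qquad v_i=\sigma^2+x_i^TAx_i, \tag{4}$$

with $\sigma^2\ge0$ and $A\succeq0$ unknown. Here the variance has about $d^2/2$ parameters, while $n$ may be of order $d$.

### 1.1 Overview of Previous Work

There is a long history of asymptotic results showing that estimated weights are as good as known ones. Hildreth and Houck (1968) and Amemiya (1977) treat linear variance models. Jobson and Fuller (1980) and Carroll and Ruppert (1982) treat more general parametric models, and Robinson (1987) treats nonparametric ones. These results hold $d$ fixed. When the number of variance parameters is proportional to $n$, efficiency can be lost (Neyman and Scott, 1948; Carroll and Cline, 1988).

In high dimensions, Kolar and Sharpnack (2012) and Dalalyan et al. (2013) estimate sparse mean and variance functions under eigenvalue conditions on the design. Compton and Schramm (2026) study unknown variances with no model linking them to the predictors.

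Model (4) with $\sigma^2=0$ and $A=ff^T$ was studied by Chaudhuri, Jain and Natarajan (2017). For i.i.d. samples, their bounds do not improve on the least squares rate $\|f\|^2d/n$. The closest result to ours is that of Baby, Das, Nagaraj and Netrapalli (2023). For this rank-one model, they show that the minimax squared error is $\|f\|^2(1/n+d^2/n^2)$ up to polylogarithmic factors, once $n$ exceeds $d$ by a polylogarithmic factor. Their algorithm refines the mean and the variance alternately on fresh batches of data. Both algorithms below share that outline.

### 1.2 Contributions

To state the results for model (3), let $H(w)=\sum_iw_i^2\phi_i\phi_i^T$.

**Definition 1.** Weights $w$ are **$h$-balanced** if, for every $i$,
$$w_ix_ix_i^T\preceq h\,G(w)\qquad\text{and}\qquad w_i^2\phi_i\phi_i^T\preceq h\,H(w).$$

Equivalently, all leverages are at most $h$, both in the weighted regression for the mean and in the one for the variance.

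Suppose that the oracle weights are $h$-balanced and that the variances lie in a known interval whose endpoints have ratio $2^R$. For bounded $\kappa$, our estimator is asymptotically equivalent to the oracle, in every direction, if
$$hR\log^2n\to0.$$
Apart from logarithms, this has the form of Huber's (1973) leverage condition for the asymptotic normality of least squares. It allows $d$ and $k$ to be nearly proportional to $n$, with variance ratios of any polynomial order. We also give a guarantee for every design, and show that the requirement $h\to0$ cannot be dropped. We know of no earlier guarantee of this kind for arbitrary designs.

For model (4), let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$ and put $T_j=\sigma^2+\sum_{i\ge j}\lambda_i$. Define

$$\rho(n)=\frac{T_1}{n}+\frac{T_1d^2}{n^2}+\frac dn\cdot\frac{\sqrt{T_1T_2}}{L},\qquad L=\log\left(e+\min\left\{\frac{T_2}{T_3},\ \frac nd\sqrt{\frac{T_2}{T_1}}\right\}\right), \tag{5}$$

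where a ratio with denominator $T_3=0$ is read as $\infty$. We attain squared error $O(\rho(n))$ without knowing $(\sigma^2,A)$, and prove that no estimator that knows them does better. This removes the logarithmic factors in $n$ and $d$ from both bounds of Baby et al. (2023), and extends the bounds to every rank.

Section 2 treats deterministic designs and Section 3 treats Gaussian designs. Each gives an upper bound followed by a lower bound. Section 4 works through examples and Section 5 concludes. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and inequalities between vectors are elementwise. Probabilities include the randomness of the estimator. Running times count real arithmetic and standard linear algebra operations.

## 2 Deterministic Design

This section assumes (1)–(3) and a known bound $v_{\max}\ge\max_iv_i$, with $v_{\max}>0$. The estimator maintains upper bounds on all the variances and lowers them in rounds.

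First, some notation. For $I\subseteq\{1,\dots,n\}$ and an index $l$, let $\mathcal Q(I,l)$ be the set of symmetric $n\times n$ matrices $Q$, supported on $I\times I$, such that
$$QX=0\qquad\text{and}\qquad\sum_iQ_{ii}\phi_i=\phi_l.$$
For such $Q$, the statistic $y^TQy=\epsilon^TQ\epsilon$ is unbiased for $v_l$.

For $u\in(0,\infty)^n$, put $\|Q\|_u^2=\sum_{i,j}Q_{ij}^2u_iu_j$. Let $Q$ minimize this norm over $\mathcal Q(I,l)$, and set
$$s(I,l,u)=\|Q\|_u,\qquad U(I,l,u)=y^TQy+2\sqrt\kappa\,s(I,l,u).$$
Both are $+\infty$ if $\mathcal Q(I,l)$ is empty. The statistic $y^TQy$ is Rao's (1970, 1972) minimum norm quadratic unbiased estimator, and it is computed by solving a linear system.

Fix $\delta\in(0,1)$ and an integer $R\ge1$. Let $N$ be the least odd integer with $N\ge8\log(n^2/\delta)$.

**Algorithm 1.**

1. Give each observation an independent uniform label $(a,t,j)\in\{1,2\}\times\{1,\dots,R\}\times\{1,\dots,N\}$. Let $I_{a,t,j}$ be the batch with that label. The observations with first label $a$ form half $a$.
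2. For each $a$, start from $u^{a,0}_l=v_{\max}$ for all $l$. For $t=1,\dots,R$ and every $l$, let $u_l^{a,t}$ be the median over $j$ of $U(I_{a,t,j},l,u^{a,t-1})$, clipped to $[2^{-R}v_{\max},v_{\max}]$.
3. Let $\hat\beta_a$ be the weighted least squares estimate on half $a$ with weights $1/u^{3-a,R}$. Return $\hat\beta=(\hat\beta_1+\hat\beta_2)/2$.

The algorithm runs in time polynomial in $n,d,k,R,N$. Upper confidence bounds on variances are also used as weights in reinforcement learning (Zhou, Gu and Szepesvári, 2021). What the analysis uses here is that $s(I,l,u)$ is increasing and homogeneous in $u$. Consequently it needs to be bounded only at one deterministic weight vector, and the leverages of the random iterates never have to be controlled.

Define the capped oracle weights $\bar\omega_i=1/\max\{v_i,2^{-R}v_{\max}\}$.

**Theorem 1.** *Assume (1)–(3). Let $\omega$ be any deterministic $h$-balanced weights with $0\le\omega\le\bar\omega$, where*
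$$hRN(N+\kappa)\le2^{-11}. \tag{6}$$
*There is an event $\mathcal E$ of probability at least $1-\delta$ for which the following hold.*

*(a) For every $c$ in the range of $G(\omega)$,*
$$E\big[(c^T\hat\beta-c^T\beta)^2\,1_{\mathcal E}\big]\le6\,c^TG(\omega)^+c.$$

*(b) Suppose that $\omega=1/v$ and $X$ has rank $d$. Put $\xi=2^{13}\kappa RNh$. For every $c$,*
$$E\big[(c^T\hat\beta-c^T\tilde\beta)^2\,1_{\mathcal E}\big]\le\xi\operatorname{Var}(c^T\tilde\beta).$$
*If the noise is Gaussian, then also $E[(c^T\hat\beta-c^T\beta)^21_{\mathcal E}]\le(1+\xi)\operatorname{Var}(c^T\tilde\beta)$.*

The proof is in Appendix A.1. The algorithm is given neither $h$ nor $\omega$, so it competes with every admissible choice. Part (b) yields asymptotic efficiency.

**Corollary 1.** *Consider a sequence of models (1)–(3) with $\kappa$ fixed, $X$ of rank $d$, and $2^{-R}v_{\max}\le v_i\le v_{\max}$. Everything else may depend on $n$. Suppose that $1/v$ is $h$-balanced and $hR\log^2n\to0$, and take $\delta=1/n$. For any sequence of nonzero vectors $c$,*
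$$\frac{c^T(\hat\beta-\tilde\beta)}{\sqrt{\operatorname{Var}(c^T\tilde\beta)}}\to0\ \text{ in probability},\qquad\frac{c^T(\hat\beta-\beta)}{\sqrt{\operatorname{Var}(c^T\tilde\beta)}}\to N(0,1)\ \text{ in distribution}.$$

If the oracle weights are not balanced, they can be made so by lowering a few of them. Part (a) therefore gives a result with no condition on the design.

**Corollary 2.** *For every model (1)–(3), there is a deterministic set $D$ of at most $2^{11}(d+k)RN(N+\kappa)$ observations with the following property. Let $G_{-D}=\sum_{i\notin D}\bar\omega_ix_ix_i^T$. For an event $\mathcal E$ of probability at least $1-\delta$ and every $c$ in the range of $G_{-D}$,*
$$E\big[(c^T\hat\beta-c^T\beta)^2\,1_{\mathcal E}\big]\le6\,c^TG_{-D}^+c.$$

Both corollaries are proved in Appendix A.2. The next theorem shows that some condition on $h$ is needed for efficiency, even when the variances are comparable. It uses the design of Neyman and Scott (1948).

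**Theorem 2 (Necessary Conditions).** *Let $d=1$ and $x_i=1$. Divide the observations into $k\ge16$ groups of size $m$, and let $\phi_i$ be the indicator vector of the group of $i$. Then $1/v$ is $h$-balanced with $h=1/m$ for every positive $\theta$. With Gaussian noise, every estimator satisfies*
$$\sup_{\beta\in\mathbb R,\ \theta\in[2/3,2]^k}\frac{E(\hat\beta-\beta)^2}{\operatorname{Var}(\tilde\beta)}\ge1+\frac h9.$$

The proof is in Appendix A.3. A relative loss of order $h$ is thus unavoidable. Outside its exceptional event, Theorem 1(b) attains this order up to the factor $RN$.

## 3 Gaussian Random Design

This section assumes (1), (2) and (4), with $d\ge3$ and $T_1>0$. Model (4) is a linear variance model with $k$ of order $d^2$, so Section 2 says nothing about it when $n\ll d^2$. The Gaussian design allows a different method.

Let $S$ be invertible with $\|S\|\le1$. To *thin by $S$*, keep an observation $(x,y)$ with probability
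$$\exp\{-\tfrac12x^T((SS^T)^{-1}-I)x\},$$
and replace it by $(S^{-1}x,y)$. Multiplying by the standard Gaussian density shows that an observation is kept with probability $|\det S|$, and that a kept $x$ has law $N(0,SS^T)$. So the thinned data again follow model (4), with parameters

$$(S^T\beta,\ \sigma^2,\ S^TAS). \tag{7}$$

Gaussian rejection sampling of this kind was used by Diakonikolas, Kane and Stewart (2018) to learn halfspaces.

Our estimator repeatedly finds the noisiest direction and thins the design by a factor of two along it. Each step halves the number of usable observations. While one direction dominates, each step also divides the average variance by almost four. When this progress stops, the estimator reweights within the two noisiest directions, which produces the factor $L$ in (5). The full description is Algorithm 2 in Appendix A.4.

**Theorem 3.** *There are a constant $C$, depending only on $\kappa$, and a polynomial-time estimator with the following property. For every $(\beta,\sigma^2,A)$ and every $n\ge Cd$,*
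$$P\big[\|\hat\beta-\beta\|^2\le C\rho(n)\big]\ge0.9.$$
*For $\delta\le1/2$ and $n\ge Cd\log(1/\delta)$, a polynomial-time estimator has squared error at most $C\log^2(1/\delta)\rho(n)$ with probability at least $1-\delta$. Neither estimator uses $\sigma^2$, $A$ or the rank of $A$.*

The matching lower bound holds separately for each variance function.

**Theorem 4 (Necessary Conditions).** *There is an absolute constant $c_0>0$ with the following property. Fix any $(\sigma^2,A)$, let $n\ge d$, and let the noise be Gaussian given the predictors. Every estimator, even one that knows $(\sigma^2,A)$, satisfies*
$$\sup_\beta P\big[\|\hat\beta-\beta\|^2\ge c_0\,\rho(n)\big]\ge\tfrac12.$$

The proofs are in Appendices A.4 and A.5. Together, the theorems say that not knowing the variance costs only a constant factor, although the variance may have far more parameters than there are observations. Taking $T_2=0$ gives the following.

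**Corollary 3.** *If $\sigma^2=0$, $A=ff^T$ and $n\ge Cd$, the minimax squared error, in the sense of Theorems 3 and 4, is of exact order $\|f\|^2(1/n+d^2/n^2)$.*

## 4 Examples

**Example 1.** The usual two-step method can fail under the conditions of Corollary 1. Take $x_i=1$ and two groups of size $n/2$, with Gaussian noise of variances $1$ and $n^{-4}$.

The two-step method estimates each variance by the group's mean squared residual $s_g^2$ from ordinary least squares. With $D=\bar y_1-\bar y_2$, it returns $\bar y_2+Ds_2^2/(s_1^2+s_2^2)$. Here $D$ has order $n^{-1/2}$, $s_1^2\to1$, and $s_2^2=D^2/4+O_P(n^{-4})$. Its error therefore has order $n^{-3/2}$, while the oracle's has order $n^{-5/2}$.

Since $h=2/n$ and we may take $R=\lceil4\log_2n\rceil$, Algorithm 1 is asymptotically equivalent to the oracle.

**Example 2.** The table evaluates (5) for $n\ge Cd$. Here $f_1,f_2,\dots$ are unknown orthonormal vectors.

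| Variance | Minimax squared error |
|---|---|
| $(f_1^Tx)^2$ | $1/n+d^2/n^2$ |
| $\sigma^2+(f_1^Tx)^2$, with $\sigma\le1$ | $1/n+d^2/n^2+\sigma d/n$ |
| $(f_1^Tx)^2+(f_2^Tx)^2$ | $1/n+d/(n\log(n/d))$ |
| $r^{-1}\sum_{j\le r}(f_j^Tx)^2$, with $r\ge3$ | $d/n$ |

Compared with the least squares rate $d/n$, weighting can gain a polynomial factor at rank one and a logarithmic factor at rank two. It gains only a constant once the three leading eigenvalues are comparable.

## 5 Conclusion

This paper asked whether estimated weights can match known weights when the dimension is large and the variances are far from comparable. For linear variance models they can, under a leverage condition that cannot be dropped. For Gaussian designs with a quadratic variance they always can, up to a constant, and the common rate is (5).

Some questions remain. Theorem 1 depends on the logarithm $R$ of the variance ratio because each round uses fresh data, and we do not know whether this dependence is necessary. Theorem 3 assumes Gaussian predictors with known covariance.

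# Appendix

## A Proofs

The standard results used below are stated in Appendix B. We also use the following fact. If $M_1\succeq M_2\succeq0$ and $c$ is in the range of $M_2$, then $c$ is in the range of $M_1$ and $c^TM_1^+c\le c^TM_2^+c$.

### A.1 Proof of Theorem 1

Write $G_I$ and $H_I$ for the sums $G$ and $H$ restricted to $i\in I$. The first lemma bounds the width of the confidence bounds. The invertibility of the matrix $K\circ K$ in its proof, when leverages are below $1/2$, is well known; see Cattaneo, Jansson and Newey (2018).

**Lemma 1.** *Let $\omega$ be $h$-balanced. Suppose that $G_I(\omega)\succeq pG(\omega)$ and $H_I(\omega)\succeq pH(\omega)$, with $h/p\le1/4$. If $\omega_iu_i\le M$ for all $i$, then for every $l$ with $\omega_l>0$,*
$$\omega_l\,s(I,l,u)\le M\sqrt{2h/p}.$$

*Proof.* Since $\omega_l^2\phi_l\phi_l^T\preceq(h/p)H_I(\omega)$, the vector $\phi_l$ lies in the range of $H_I(\omega)$. Define $b_i=\omega_i\phi_i^TH_I(\omega)^+\phi_l$ for $i\in I$. Then
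$$\sum_{i\in I}b_i\omega_i\phi_i=\phi_l,\qquad\omega_l^2\|b\|^2=\omega_l^2\,\phi_l^TH_I(\omega)^+\phi_l\le h/p.$$

Let $\Omega=\operatorname{diag}(\omega_i:i\in I)$. Let $\Pi$ be the projection onto the column space of $\Omega^{1/2}X_I$, and let $K$ be the complementary projection. In the same way as above, $\Pi_{ii}\le h/p\le1/4$. With $\circ$ denoting the entrywise product, $\Pi\circ\Pi\succeq0$, so
$$K\circ K=\operatorname{diag}(1-2\Pi_{ii})+\Pi\circ\Pi$$
has all eigenvalues at least $1/2$.

Put $z=(K\circ K)^{-1}b$ and $\tilde Q=K\operatorname{diag}(z)K$. The diagonal of $\tilde Q$ is $(K\circ K)z=b$, and
$$\|\tilde Q\|_F^2=z^T(K\circ K)z\le2\|b\|^2.$$
The matrix $Q=\Omega^{1/2}\tilde Q\Omega^{1/2}$, padded with zeros, belongs to $\mathcal Q(I,l)$. It satisfies $\|Q\|_u\le M\|\tilde Q\|_F$. ∎

We now prove the theorem. We may assume that $G(\omega)\ne0$. The leverages then sum to at least one, so $h\ge1/n$, and (6) gives $8RN\le n$. Put
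$$\eta=\sqrt{128\kappa RNh}\le\tfrac14,\qquad p=\frac1{4RN}.$$
Write $G_a$ for the sum over half $a$.

**Analysis of the labels.** Let $\mathcal E_0$ be the event that every batch satisfies $G_I(\omega)\succeq pG(\omega)$ and $H_I(\omega)\succeq pH(\omega)$, and that $G_a(\omega)\succeq\frac{1-\eta}2G(\omega)$ for $a=1,2$.

Normalize $G(\omega)$ and $H(\omega)$ to the identity on their ranges, which have dimension at most $n$. Each summand then has norm at most $h$. An observation falls in a given batch with probability $2p$. By (B1) and (6),
$$P(\mathcal E_0^c)\le4RNn\,e^{-1/(16hRN)}+2n\,e^{-\eta^2/(4h)}\le(4RN+2)\,n\,e^{-N/8}.$$

**Analysis of the iteration.** Fix a half $a$ and a round $t$. Condition on the labels and on the earlier rounds of this half, and suppose that $u=u^{a,t-1}\ge v$. For any symmetric $Q$, (2) gives
$$\operatorname{Var}(\epsilon^TQ\epsilon)=\sum_iQ_{ii}^2(E\epsilon_i^4-v_i^2)+2\sum_{i\ne j}Q_{ij}^2v_iv_j\le\kappa\|Q\|_u^2.$$
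By Chebyshev's inequality, each batch $I$ of this round satisfies
$$v_l\le U(I,l,u)\le v_l+4\sqrt\kappa\,s(I,l,u) \tag{8}$$
with probability at least $3/4$. (This is trivial if $s=\infty$.) The batches are independent. By Hoeffding's inequality, a majority of them satisfy (8), except with probability $e^{-N/8}$. In that case $u_l^{a,t}\ge v_l$.

Let $\mathcal E_a$ be the event that such a majority exists for every $t$ and $l$. Since $u^{a,0}\ge v$, considering the first round that fails gives $P(\mathcal E_a^c)\le Rne^{-N/8}$. Thus $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ has
$$P(\mathcal E^c)\le8RNn\,e^{-N/8}\le\delta.$$

Let $M_t=\max_l\omega_lu_l^{a,t}$, so that $M_0\le2^R$. We have $\omega_lv_l\le1$ and $\omega_l2^{-R}v_{\max}\le1$. On $\mathcal E_0\cap\mathcal E_a$, Lemma 1 and (8) therefore give
$$M_t\le1+4\sqrt\kappa\sqrt{8RNh}\;M_{t-1}=1+\eta M_{t-1}.$$
Hence $M_R\le(1-\eta)^{-1}+(2\eta)^R\le1+4\eta$. The weights $w=1/u^{a,R}$ thus satisfy
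$$w_iv_i\le1\qquad\text{and}\qquad w_i\ge\omega_i/(1+4\eta). \tag{9}$$

**Proof of (a).** Condition on the labels and on half $3-a$, and suppose that $\mathcal E_0\cap\mathcal E_{3-a}$ holds. The weights $w$ used on half $a$ are now fixed and satisfy (9). So $c^T\hat\beta_a$ is unbiased, with variance at most
$$c^TG_a(w)^+c\le\frac{2(1+4\eta)}{1-\eta}\,c^TG(\omega)^+c\le6\,c^TG(\omega)^+c.$$
Since $\mathcal E\subseteq\mathcal E_0\cap\mathcal E_{3-a}$, the claim follows by convexity of the square.

**Proof of (b).** Write $G=G(1/v)$ and $G_a=G_a(1/v)$, and let $\tilde\beta_a$ be the oracle on half $a$. Condition as in (a).

On half $a$, let $\tilde X$ have rows $x_i^T/\sqrt{v_i}$, and let $\tilde\epsilon_i=\epsilon_i/\sqrt{v_i}$. Let $K$ project onto the orthogonal complement of the columns of $\tilde X$, and let $\Gamma=\operatorname{diag}(1-w_iv_i)$. By (9), $0\preceq\Gamma\preceq\gamma I$ with $\gamma=4\eta/(1+4\eta)$. Regressing the residuals of $\tilde\beta_a$ with weights $w$ gives
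$$\hat\beta_a-\tilde\beta_a=G_a(w)^{-1}\tilde X^T(I-\Gamma)K\tilde\epsilon=-G_a(w)^{-1}\tilde X^T\Gamma K\tilde\epsilon.$$
This has mean zero. Because $G_a(w)\succeq(1-\gamma)G_a$, its covariance is at most
$$\gamma^2G_a(w)^{-1}G_aG_a(w)^{-1}\preceq\frac{\gamma^2}{(1-\gamma)^2}G_a^{-1}\preceq\frac{128}3\eta^2G^{-1}.$$

Next, on $\mathcal E_0$ we can write $G_1=\frac12G^{1/2}(I+F)G^{1/2}$ and $G_2=\frac12G^{1/2}(I-F)G^{1/2}$, with $\|F\|\le\eta$. Given the labels, $\bar\beta=(\tilde\beta_1+\tilde\beta_2)/2$ is linear and unbiased. Its difference from $\tilde\beta$ is therefore uncorrelated with $\tilde\beta$, and
$$\operatorname{Cov}(\bar\beta-\tilde\beta)=\tfrac14(G_1^{-1}+G_2^{-1})-G^{-1}=G^{-1/2}\big[(I-F^2)^{-1}-I\big]G^{-1/2}\preceq\tfrac{16}{15}\eta^2G^{-1}.$$
Minkowski's inequality now gives the first claim, since $(\sqrt{128/3}+\sqrt{16/15})^2\eta^2\le64\eta^2=\xi$.

Finally, $QX=0$ implies that the weights and $\mathcal E$ depend only on the labels and on $y-X\tilde\beta$. The same is true of $(\hat\beta-\tilde\beta)1_{\mathcal E}$. With Gaussian noise these are independent of $\tilde\beta$, so the cross term vanishes and the second claim follows. ∎

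### A.2 Proofs of Corollaries 1 and 2

For Corollary 1, we have $N=O(\log n)$. So (6) holds eventually and $\xi\to0$, and Theorem 1(b) gives the first limit. The standardized error of the oracle is $\sum_ia_i\epsilon_i/\sqrt{v_i}$, where $\sum a_i^2=1$ and, by Cauchy–Schwarz, $a_i^2\le h$. Since $\kappa\sum a_i^4\le\kappa h\to0$, Lyapunov's theorem gives the second limit.

Corollary 2 uses the next lemma. For a single matrix, it is due to Cohen et al. (2015).

**Lemma 2.** *For every $h\in(0,1)$, there are $h$-balanced weights $0\le\omega\le\bar\omega$ that equal $\bar\omega$ outside a set $D$ of size at most $(d+k)/h$.*

*Proof.* For $\lambda>0$, consider the weights $0\le\omega\le\bar\omega$ such that, for all $i$,
$$\omega_ix_ix_i^T\preceq h(G(\omega)+\lambda I),\qquad\omega_i^2\phi_i\phi_i^T\preceq h(H(\omega)+\lambda I).$$
They form a compact set containing zero. Take one that maximizes $\sum_i\omega_i$. The constraints at $i$ say that the two numbers
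$$\omega_ix_i^T(G(\omega)+\lambda I)^{-1}x_i,\qquad\omega_i^2\phi_i^T(H(\omega)+\lambda I)^{-1}\phi_i$$
are at most $h$.

Increasing $\omega_i$ only relaxes the constraints at other indices. So if $\omega_i<\bar\omega_i$, one of these two numbers equals $h$. Their total over all $i$ is at most $d+k$, so there are at most $(d+k)/h$ such indices. Let $\lambda\to0$ along a sequence on which this set of indices is constant and $\omega$ converges. The matrix inequalities pass to the limit. ∎

Apply Theorem 1(a) to these weights, with $h$ chosen to give equality in (6). Since $G(\omega)\succeq G_{-D}$, Corollary 2 follows. ∎

### A.3 Proof of Theorem 2

The oracle weights are constant within groups, so every leverage is at most $1/m$.

Let $\gamma=1/(2\sqrt m)$. Draw the group precisions $\tau_g=1/\theta_g$ independently and uniformly from $\{1-\gamma,1+\gamma\}$. Then $\theta_g\in[2/3,2]$. The noise vector $e\in\mathbb R^m$ of one group has density $(f_++f_-)/2$, where $f_\pm$ is the density of $N(0,I/(1\pm\gamma))$.

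The score for $\beta$ from one group is $E[\tau\mid e]\sum_ie_i$. By spherical symmetry, $E[(\sum_ie_i)^2\mid\|e\|]=\|e\|^2$. The Fisher information of one group is therefore
$$\mathcal I=m-E\big[\operatorname{Var}(\tau\mid e)\,\|e\|^2\big]=m-2\gamma^2\int\|e\|^2\frac{f_+f_-}{f_++f_-}.$$
The function $\sqrt{f_+f_-}$ is $(1-\gamma^2)^{m/4}$ times the standard Gaussian density. By the Cauchy–Schwarz and Bernoulli inequalities,
$$m-\mathcal I\ge2\gamma^2\,\frac{\big(\int\|e\|^2\sqrt{f_+f_-}\big)^2}{\int\|e\|^2(f_++f_-)}=\gamma^2m(1-\gamma^2)^{m/2+1}\ge\frac5{32}.$$
By (B4), the supremum over $\beta$ of the risk averaged over $\tau$ is at least
$$\frac1{k\mathcal I}\ge\frac1n\Big(1+\frac5{32m}\Big).$$

The oracle variance is $1/(n(1+z))$, where $z=k^{-1}\sum_g(\tau_g-1)\ge-1/2$. Since $1/(1+z)\le1-z+2z^2$, its average is at most
$$\frac1n\Big(1+\frac{2\gamma^2}k\Big)\le\frac1n\Big(1+\frac1{32m}\Big).$$
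The ratio of the two bounds is at least $1+1/(9m)$. ∎

### A.4 Proof of Theorem 3

In this subsection, $C$ and $C_j$ denote constants depending only on $\kappa$, and $C$ may change between occurrences.

For a fixed vector $b$, write $\Delta=\beta-b$, $r=y-x^Tb$ and $B=A+\Delta\Delta^T$. Then
$$E[r^2\mid x]=\sigma^2+x^TBx,\qquad E[r^4\mid x]\le8\kappa(\sigma^2+x^TBx)^2, \tag{10}$$
$$E[r^2xx^T]=(T_1+\|\Delta\|^2)I+2B\preceq3(T_1+\|\Delta\|^2)I. \tag{11}$$

Two lemmas are needed. The first gives pilot estimates.

**Lemma 3.** *There is $C_1\ge2$ with the following property. Let $m\ge8d$ and $g=(d/m)^{1/8}$. From $3m$ observations one can compute $b$, $\hat T\ge0$ and a symmetric $\hat A$ such that, with probability at least $1-C_1g$,*
$$\max\big\{\|b-\beta\|^2,\ |\hat T-T_1|,\ \|\hat A-A\|\big\}\le gT_1. \tag{12}$$

*Proof.* We may assume that $g\le1/2$. Split the data into three parts of size $m$.

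Let $b$ be the ordinary least squares estimate on the first part. Let $W=\sum_{i=2}^mx_ix_i^T$. Then
$$(W+x_1x_1^T)^{-1}x_1=\frac{W^{-1}x_1}{1+x_1^TW^{-1}x_1}.$$
Using symmetry among the observations, (11) with $\Delta=0$, and (B2),
$$E\|b-\beta\|^2\le m\,E[v_1x_1^TW^{-2}x_1]\le3mT_1\,E\operatorname{tr}W^{-2}\le CT_1g^8.$$
So $\|\Delta\|^2\le gT_1/2$, except with probability $Cg^7$. Condition on such a $b$.

By Minkowski's inequality in the eigenbasis of $B$, the $L^4$ norm of $\sigma^2+x^TBx$ is at most $CT_1$. Thus (10) gives, for every unit vector $c$,
$$Er^4\le CT_1^2,\qquad E\big[r^4\,|(c^Tx)^2-1|\big]\le CT_1^2.$$

Let $\hat T$ be the mean of $r^2$ on the second part. Its expectation is $T_1+\|\Delta\|^2$. By Chebyshev's inequality, $|\hat T-T_1|\le gT_1$, except with probability $C/(mg^2)\le Cg^6$. Condition on this as well, and put $\tau=\hat T/g^2$.

Let $\hat A$ be the mean of $\frac12\min\{r^2,\tau\}(xx^T-I)$ on the third part. Without truncation its expectation would be $B$, by (11). Since $(r^2-\tau)_+\le r^4/\tau$,
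$$\|E\hat A-B\|\le CT_1^2/\tau\le Cg^2T_1.$$
By (B3), $E\|\hat A-E\hat A\|\le C\tau g^4\le Cg^2T_1$. Markov's inequality gives $\|\hat A-B\|\le gT_1/2$, except with probability $Cg$. Finally, $\|B-A\|=\|\Delta\|^2\le gT_1/2$. ∎

The second lemma gives the logarithmic gain. Its proof separates the few coordinates that drive the variance from the remaining Gaussian coordinates, which then see only an averaged variance. Jia, Rohe and Yu (2010) use this separation for the Lasso with signal-dependent noise.

**Lemma 4.** *There is $C_2\ge8$ with the following property. From $4m$ observations with $m\ge C_2d$, one can compute an estimate $b'$ and a rank-two orthogonal projection $P$. The first $3m$ observations determine $P$, and with probability at least $0.99$ they are such that, conditionally on them,*
$$E[(b'-\beta)(b'-\beta)^T]\preceq\frac{CT_1}m\Big(P+\frac I\ell\Big),\qquad\ell=\log\Big(e+\min\Big\{\frac{T_1}{T_3},\frac md\Big\}\Big).$$

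*Proof.* Choose $C_2$ so that $C_1g\le0.01$. Apply Lemma 3 and suppose that (12) holds. Let $P$ project onto the two leading eigenvectors of $\hat A$, and let $P^\perp=I-P$. Define
$$\hat\zeta=\hat T-\operatorname{tr}(P\hat A),\qquad\alpha=\min\{1,\ g+\max(\hat\zeta,0)/\hat T\},\qquad\zeta=\sigma^2+\operatorname{tr}(P^\perp B).$$
By (12) and Weyl's inequality, $\hat\zeta\le T_3+3gT_1$ and $\zeta\le\hat\zeta+4gT_1$. Also $\zeta\le2T_1$ and $T_1/2\le\hat T\le3T_1/2$. Hence
$$\zeta\le6\alpha T_1,\qquad\alpha\le7g+2T_3/T_1. \tag{13}$$

Put $w(x)=1/(\alpha+\|Px\|^2)$. The matrix $M=E[wxx^T]$ is known, and equals $\nu_1P+\nu_2P^\perp$, where
$$\nu_1=\tfrac12E[w\|Px\|^2]\ge\frac1C,\qquad\nu_2=\int_0^\infty\frac{e^{-s/2}}{2(\alpha+s)}\,ds\ge\frac{\log(e+1/\alpha)}C\ge\frac\ell C.$$
The last step uses (13) and $g=(d/m)^{1/8}$.

Let $b'$ be $b$ plus the mean of $M^{-1}w(x)\,r\,x$ over the last $m$ observations. Since $E[wrx]=M\Delta$, it is unbiased, with covariance at most $M^{-1}E[w^2r^2xx^T]M^{-1}/m$.

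Let $q=\sigma^2+x^TP^\perp BP^\perp x$. The pair $(q,P^\perp x)$ is independent of $Px$. Moreover, $Eq=\zeta$ and $E[q\,(c^TP^\perp x)^2]\le3\zeta\|P^\perp c\|^2$ for every $c$. As $\|B\|\le2T_1$, we have $E[r^2\mid x]\le4T_1\|Px\|^2+2q$, and so $w\,E[r^2\mid x]\le4T_1+2q/\alpha$. Therefore
$$\begin{aligned}E[w^2r^2(c^Tx)^2]&\le2E\Big[w\,(4T_1+2q/\alpha)\big((c^TPx)^2+(c^TP^\perp x)^2\big)\Big]\\&\le2(4T_1+6\zeta/\alpha)\,c^TMc\ \le\ 80\,T_1\,c^TMc.\end{aligned}$$
The covariance of $b'$ is thus at most $80T_1M^{-1}/m$. ∎

Choose $C_0\ge C_2$ so large that $C_1C_0^{-1/8}\sum_{i\ge0}(2/3)^{i/8}\le0.01$. Let $J$ be the largest integer with $12000\,C_0d\,2^J\le n$. For $n\ge Cd$ we have $J\ge0$. Put
$$m_t=\lceil C_0d(3/2)^{J-t}\rceil,\qquad g_t=(d/m_t)^{1/8},$$
so that $C_1\sum_{t=0}^Jg_t\le0.01$.

**Algorithm 2.** Reserve $\lfloor n/2\rfloor$ observations for Step 4. Read the others in order, using each at most once. If they run out, return zero.

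1. Set $S_0=I$. For $t=0,\dots,J$, thin by $S_t$ until $3m_t$ observations are kept. Apply Lemma 3 to them, and call its last two outputs $\hat V_t$ and $\hat A_t$. Let $e_t$ be a leading unit eigenvector of $\hat A_t$, and set $S_{t+1}=S_t(I-\frac12e_te_t^T)$.
2. Let $\hat t$ be the largest $t\le J$ with $\hat V_t\le3\cdot4^{-t}\hat V_0$. Put $S=S_{\hat t}$, $\mu=2^{-\hat t}$ and $m=\lfloor\mu n/2000\rfloor$.
3. Thin by $S$ until $4m$ observations are kept. Apply Lemma 4 to obtain $b'$, and put $b=S^{-T}b'$.
4. Let $f$ be a leading unit eigenvector of $(SS^T)^{-1}$. Return $\hat\beta=b+\bar zf$, where $\bar z$ is the mean of $(f^Tx)(y-x^Tb)$ over the reserved observations.

**Analysis of the sample size.** We analyze Steps 1–3 with an unlimited supply of observations. Note that $\|S_t\|\le1$, $\det S_t=2^{-t}$ and $m\ge C_0d$. The expected number of observations read is at most
$$\sum_{t=0}^J3m_t2^t+\frac n{500}\le24C_0d\,2^J+\frac n{500}\le\frac n{250}.$$
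By Markov's inequality, the actual supply runs out with probability less than $0.01$.

**Analysis of Steps 1 and 2.** Let $A_t=S_t^TAS_t$ and $V_t=\sigma^2+\operatorname{tr}A_t>0$. By (7), with probability at least $0.99$ every application of Lemma 3 in Step 1 succeeds. Suppose that this happens.

Since $\|S_t\|\le1$, we have $\lambda_j(A_t)\le\lambda_j$ for all $j$. Hence
$$e_t^TA_te_t\ge\lambda_1(A_t)-2g_tV_t\ge V_t-T_2-2g_tV_t.$$
It follows that
$$V_{t+1}=V_t-\tfrac34e_t^TA_te_t\le\tfrac14(1+6g_t)V_t+\tfrac34T_2.$$
As $\prod_t(1+6g_t)\le1.1$, we obtain $V_t\le1.1\,(4^{-t}T_1+T_2)$.

Each $\hat V_t$ is within one percent of $V_t$. So the test in Step 2 passes whenever $4^{-t}T_1\ge T_2$. With $\mu_*=\max\{2^{-J},\sqrt{T_2/T_1}\}$ and $V=V_{\hat t}$, we conclude that
$$\mu\le2\mu_*,\qquad V\le4\mu^2T_1. \tag{14}$$

**Analysis of Steps 3 and 4.** Suppose also that the event in Lemma 4 occurs. The expectations below are over the last $m$ observations of Step 3 and the reserved observations.

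Let $a_1\ge\dots\ge a_d\ge1$ be the eigenvalues of $(SS^T)^{-1}$. Their product is $\mu^{-2}$, so $a_1\le\mu^{-2}$ and $a_2\le\mu^{-1}$. If $\mu<1$, convexity of the exponential gives $a_j-1\le\mu^{-1}\log a_j/\log(1/\mu)$ for $j\ge2$. In all cases, therefore,
$$\sum_{j\ge2}a_j\le d+2/\mu.$$

Let $\Pi=I-ff^T$. The nonzero squared singular values of $\Pi S^{-T}$ are $a_2,\dots,a_d$. Thinning does not increase $T_3$, so Lemma 4 applies with $V$ in place of $T_1$ and with $\ell=\log(e+\min\{V/T_3,m/d\})$. Together with (14), it gives
$$E\|\Pi(b-\beta)\|^2\le\frac{CV}{\mu n}\Big(\frac2\mu+\frac{d+2/\mu}\ell\Big)\le\frac{CT_1}n+\frac{Cd}n\cdot\frac V{\mu\ell}, \tag{15}$$
$$E\|b-\beta\|^2\le\frac{CV}{\mu n}\Big(d+\frac3{\mu^2}\Big)\le CT_1.$$

Step 4 leaves $\Pi(b-\beta)$ unchanged. Given $b$, it is unbiased for $f^T\beta$, so by (11),
$$E(f^T\hat\beta-f^T\beta)^2\le\frac{3(T_1+E\|b-\beta\|^2)}{\lfloor n/2\rfloor}\le\frac{CT_1}n. \tag{16}$$

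It remains to bound $V/(\mu\ell)$. Put $s=V/(16T_1\mu_*^2)$. By (14), $s\le1$ and $\mu\ge2\sqrt s\,\mu_*$. Thus
$$\frac V\mu\le8\sqrt s\,T_1\mu_*,\qquad V\ge sT_2,\qquad\frac md\ge\frac sC\cdot\frac nd\sqrt{\frac{T_2}{T_1}}.$$
For $z\ge0$ and $a\ge1$,
$$\log(e+z)\le(1+\log a)\log(e+z/a). \tag{17}$$
So $\ell\ge L/(1+\log(C/s))$. Since $\sqrt s\,(1+\log(C/s))$ is bounded on $(0,1]$, we get $V/(\mu\ell)\le CT_1\mu_*/L$.

Finally, $\mu_*\le Cd/n+\sqrt{T_2/T_1}$. Hence (15) and (16) give $E\|\hat\beta-\beta\|^2\le C\rho(n)$. Markov's inequality at level $0.05$, together with the three exceptional events above, proves the first statement.

**High probability.** We use the median device of Nemirovski and Yudin (1983). Run Algorithm 2 on $O(\log(1/\delta))$ disjoint parts of equal size. By (17), $\rho(n/a)\le a^2\rho(n)$ for $a\ge1$. By Hoeffding's inequality, with probability at least $1-\delta$, more than half of the estimates lie within $r_0=C\log(1/\delta)\sqrt{\rho(n)}$ of $\beta$.

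Return the estimate that is the center of the smallest ball containing more than half of the estimates. This ball has radius at most $2r_0$ and contains an accurate estimate. Its center is therefore within $3r_0$ of $\beta$. ∎

### A.5 Proof of Theorem 4

By rotation, we may take $A$ to be diagonal. Write $v(x)=\sigma^2+x^TAx$ and $\psi(t)=E[1/(v(x)+t)]$.

**Lemma 5.** *For every $t>0$, we have $t\psi(t)\le\frac32F(t)$, where*
$$F(t)=\frac{t}{\sqrt{T_1(T_2+t)}}\Big(4+\log\frac{T_2+t}{T_3+t}\Big).$$

*Proof.* We have
$$\psi(t)=\int_0^\infty e^{-s(\sigma^2+t)}\prod_i(1+2s\lambda_i)^{-1/2}\,ds.$$
Group the eigenvalues by their index modulo three. For $j=1,2,3$, the group $\lambda_j,\lambda_{j+3},\dots$ has sum at least $\frac13\sum_{i\ge j}\lambda_i$. Give each group a third of the exponent $s(\sigma^2+t)$. With $a_j=T_j+t$, the integrand is then at most $\prod_{j=1}^3(1+\frac23sa_j)^{-1/2}$.

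Rescale $s$ and split the integral at $1/a_2$ and $1/a_3$. This gives
$$\tfrac23\psi(t)\le\int_0^{1/a_2}\frac{ds}{\sqrt{sa_1}}+\int_{1/a_2}^{1/a_3}\frac{ds}{s\sqrt{a_1a_2}}+\int_{1/a_3}^\infty\frac{ds}{\sqrt{s^3a_1a_2a_3}}=\frac{4+\log(a_2/a_3)}{\sqrt{a_1a_2}}.$$
Now use $a_1\ge T_1$. ∎

**Choice of a threshold.** Let $t_1=T_1d^2/n^2$, $t_2=(d/n)\sqrt{T_1T_2}/L$ and $t_0=\max\{t_1,t_2\}$. Put $z=(n/d)\sqrt{T_2/T_1}$. We claim that $F(t_0)\le6d/n$.

If $t_1\ge t_2$, then $z\le L\le\log(e+z)$, so $z\le2$ and $T_2=z^2t_1\le4t_1$. Hence $F(t_1)\le(4+\log5)\,d/n$.

If $t_2>t_1$, then $T_2/t_2=zL$, so
$$\frac{T_2+t_2}{T_3+t_2}\le\min\Big\{\frac{T_2}{T_3},\,1+zL\Big\}\le Le^L.$$
Hence $F(t_2)\le(d/n)(4+2L)/L\le6d/n$. This proves the claim.

For $a\in(0,1]$, we have $F(at_0)\le\sqrt a\,(1+\log(1/a))F(t_0)$. So there is an absolute constant $a$ for which $t=at_0$ satisfies
$$t\psi(t)\le\frac d{40n}.$$

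**The covariance of the oracle.** The matrix $G=G(1/v)$ is well defined and invertible almost surely. Let $D=\{i:v_i\le t\}$. Then
$$E|D|\le2nt\psi(t)\le d/20.$$
The function $1/(v(x)+t)$ is nonincreasing in each squared coordinate of $x$. Chebyshev's association inequality therefore gives $E[\|x\|^2/(v(x)+t)]\le d\psi(t)$, and so
$$E\sum_{i\notin D}\frac{\|x_i\|^2}{v_i}\le2nd\psi(t)\le\frac{d^2}{20t}.$$
With probability at least $0.8$, we thus have both $|D|\le d/2$ and $\sum_{i\notin D}\|x_i\|^2/v_i\le d^2/(2t)$.

On this event, take orthonormal vectors $c_1,\dots,c_q$, with $q\ge d/2$, that are orthogonal to $\{x_i:i\in D\}$. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}G^{-1}\ge\sum_j\frac1{c_j^TGc_j}\ge\frac{q^2}{\sum_jc_j^TGc_j}\ge\frac t2.$$

Also $v_i\ge\lambda_1x_{i1}^2$, so $\operatorname{tr}G^{-1}\ge1/G_{11}\ge\lambda_1/n$. If $\lambda_1\ge T_1/4$, this accounts for the term $T_1/n$ in (5). Otherwise $T_2\ge T_3\ge T_1/2$ and $L\le\log(e+2)$, so $T_1/n$ is at most a constant times $t_2$. In either case, for an absolute constant $c_1>0$,
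$$P\big[\operatorname{tr}G^{-1}>c_1\rho(n)\big]\ge0.8. \tag{18}$$

**From the oracle to every estimator.** Give $\beta$ the prior $N(0,\tau^2I)$. The posterior is Gaussian with covariance $\Sigma_\tau=(G+\tau^{-2}I)^{-1}$. Let $Z\sim N(0,\Sigma_\tau)$ and $s=0.01\operatorname{tr}\Sigma_\tau$. By (B5), for any estimator,
$$P\big[\|\hat\beta-\beta\|^2\le s\mid X,y\big]\le P[\|Z\|^2\le s]\le e\,E\,e^{-\|Z\|^2/s}\le e\Big(1+\frac{2\operatorname{tr}\Sigma_\tau}s\Big)^{-1/2}<0.2.$$
As $\tau\to\infty$, $\operatorname{tr}\Sigma_\tau$ increases to $\operatorname{tr}G^{-1}$. By (18),
$$\sup_\beta P\big[\|\hat\beta-\beta\|^2\ge0.01\,c_1\rho(n)\big]\ge0.64.$$
This proves the theorem. ∎

## B Some standard results

**(B1) Matrix Chernoff bound** (Tropp, 2012). Let $Z_i$ be independent positive semidefinite $q\times q$ matrices with $\|Z_i\|\le h$ and $\sum_iEZ_i=\pi I$. For $t\in[0,1]$,
$$P\Big[\lambda_{\min}\Big(\sum_iZ_i\Big)\le(1-t)\pi\Big]\le q\,e^{-t^2\pi/(2h)}.$$

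**(B2) Inverse Wishart moments** (von Rosen, 1988). Let $W$ be a sum of $\nu>d+3$ independent copies of $xx^T$, with $x\sim N(0,I_d)$. Then
$$EW^{-2}=\frac{\nu-1}{(\nu-d)(\nu-d-1)(\nu-d-3)}\,I.$$

**(B3) Averages of sub-exponential matrices.** Let $Z_1,\dots,Z_m$ be i.i.d. symmetric $d\times d$ matrices, with $m\ge d$. Suppose that $c^TZ_1c$ has sub-exponential norm at most $\tau$ for every unit vector $c$. Then, for an absolute constant $C$,
$$E\Big\|\frac1m\sum_iZ_i-EZ_1\Big\|\le C\tau\sqrt{d/m}.$$
This is Bernstein's inequality applied over a $1/4$-net of the sphere of size $9^d$ (Vershynin, 2018, Chapters 2 and 4).

**(B4) The van Trees inequality, with an increasingly diffuse prior** (Gill and Levit, 1995). In a smooth location family with parameter $\beta\in\mathbb R$ and total Fisher information $\mathcal J$, every estimator has $\sup_\beta E(\hat\beta-\beta)^2\ge1/\mathcal J$.

**(B5) Anderson's inequality** (Anderson, 1955). If $Z$ is a centered Gaussian vector, then $P[\|Z-b\|\le r]\le P[\|Z\|\le r]$ for all $b$ and $r$.
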